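# Inferring Dynamic Networks Without Their Time Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) is used to reconstruct a dynamic network from two inputs: its hourly row and column sums, and its time-aggregated adjacency matrix. Chang et al. (2024) justify this practice with a biproportional Poisson model and a stationarity assumption on its scaling factors. We ask whether the aggregate is needed once stationarity is assumed, and show that it is not when counts are large. Running IPF on its own re-aggregated output recovers the time profiles of the edges, on any network, with error controlled by the sampling noise and the departure from stationarity. If origin and destination factors are uncorrelated and non-degenerate, the same procedure recovers an entire sparse dynamic network from the marginals alone, with no knowledge of its support. For $n$ nodes, out-degree $d$ and $T$ hours of exact marginals, the error is of order $d\sqrt{\log n/T}$. We prove matching minimax lower bounds for both tasks.

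## 1 Introduction

Counting the departures and arrivals at each node of a transport or mobility network is cheap. Recording who went where is not, even in aggregate, since it takes a survey or the tracking of individuals. The standard way to estimate hourly origin–destination matrices uses both kinds of data. It rescales a time-aggregated network by iterative proportional fitting (IPF) until it matches the marginals of each hour.

Chang et al. (2024) give this method a statistical foundation. In their model, the mean traffic from $i$ to $j$ in hour $t$ is a fixed kernel entry times $e^{u_i(t)-v_j(t)}$. To use the aggregate as the kernel, they assume *stationarity*: the sum $\sum_t e^{u_i(t)-v_j(t)}$ is nearly the same on all edges.

The aggregate appears indispensable, because any positive kernel can be scaled to fit any positive marginals (Sinkhorn, 1967). But stationarity imposes one equation per edge, and the aggregate supplies one number per edge. This suggests a question: does the assumption that justifies using the aggregate also make it unnecessary? If so, how many hours of marginals does it take to replace it?

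In this work, we first show that stationarity and the marginals determine *when* each edge is used. The error bound is explicit and requires neither connectivity nor bounded parameters (Theorem 3.1). Next, we show that on sparse networks with varied factors they also determine *how much* each edge is used (Theorem 4.1). When origin and destination factors are uncorrelated and counts are large, order $\log n$ hours suffice for the first task and order $d^2\log n$ hours for the second, even if the support is unknown (Theorem 4.2). Finally, we prove that for exact marginals no estimator improves on these rates (Theorem 5.1).

The estimator averages the iterates of a known algorithm and has no regularization parameter. Our contributions are its connection to stationarity and the upper and lower error bounds.

## 2 Related Work

**Iterative proportional fitting.** IPF (Deming and Stephan, 1940) computes a Kullback–Leibler (KL) projection (Csiszár, 1975). Statistical analyses such as those of Chang et al. (2024) and Duan et al. (2026) take the matrix being scaled as an input.

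Minimizing the KL divergence over that matrix as well, for several pairs of marginals at once, is a convex program. Bertschinger et al. (2014) introduced it to define unique and synergistic information. Banerjee et al. (2018) solve it by alternating KL projection and aggregation, which is the iteration we use. Rauh et al. (2021) show that all optimizers share one conditional distribution. Once stationarity is recognized as the optimality condition of the program, this corresponds to the noiseless, exactly stationary case of Theorem 3.1.

The closest work is that of Mascherpa et al. (2025), who use the same program and iteration to estimate a Markov chain from aggregate data. They derive its dual, prove convergence, and characterize uniqueness of the optimizer. Their spanning condition for uniqueness requires $T\ge n$, and they examine the estimation error numerically. We know of no earlier error bounds or minimax rates for recovering a network with this program. Ours apply when $T\ll n$.

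**Network inference.** Regression and moment methods for aggregate data (Goodman, 1953; Lee et al., 1970; Bernstein and Sheldon, 2016) assume a fixed transition matrix. In our notation, this means that destinations do not change in relative attractiveness. We let both sides vary. Vardi (1996) identifies constant Poisson rates from the covariance of the sampling noise, whereas we use the variation of the rates themselves. Maystre and Grossglauser (2017) estimate one parameter per node on a known graph.

Identification through uncorrelated shocks is classical for linear simultaneous equations (Hausman and Taylor, 1983). Our results can be read as a nonlinear, high-dimensional counterpart. That non-negativity can replace a sparsity penalty is known in linear regression (Meinshausen, 2013; Slawski and Hein, 2013).

## 3 Stationarity as a Substitute for the Aggregate

In this section, we define the problem and the estimator, and give our first guarantee.

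**Notation.** A dynamic network is a non-negative array $Y=(Y^{(t)}_{ij})$ with $i\in[m]$, $j\in[n]$ and $t\in[T]$. Its aggregate is $\bar Y=\sum_tY^{(t)}$. We write $|Y|$ for the sum of the entries and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Products such as $K\rho$ below, and the norm $\|\cdot\|_1$, are also entrywise. Let

$$D(Y\|Z)=\sum\Big(Y\log\frac YZ-Y+Z\Big),\qquad H^2(Y,Z)=\sum\big(\sqrt Y-\sqrt Z\big)^2 .$$

Recall that $H^2\le D$. We write $\mathrm{IPF}(A,p,q)$ for the limit of IPF started from the matrix $A$ with target marginals $p,q$.

**The model.** We use the joint biproportional Poisson model of Chang et al. (2024), conditioned on the total number $N$ of trips. The trips are then $N$ independent draws from

$$P^{(t)}_{ij}=K_{ij}\,\rho^{(t)}_{ij},\qquad \rho^{(t)}_{ij}=e^{u_i(t)-v_j(t)},\qquad |P|=1, \tag{1}$$

where the kernel $K\ge0$ and the factors $u,v$ are unknown. Let $X$ be the array of empirical proportions. We allow $N=\infty$, meaning $X=P$. We observe the row sums $p^{(t)}$ and column sums $q^{(t)}$ of each $X^{(t)}$. *We do not observe $\bar X$.*

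Let $G$ be a known set of pairs containing the support of $K$. Define the *stationarity defect* $\varepsilon$ by

$$R_{ij}=\sum_t\rho^{(t)}_{ij},\qquad \varepsilon=\max_{(i,j)\in G}|R_{ij}-1| .$$

If $G$ is the support, then $\varepsilon\approx0$ is the assumption of Chang et al., with their constant scaled to one. If nothing is known about the network, we take $G=[m]\times[n]$ and need stationarity on all pairs. Independent random factors, which is one of their justifications for the assumption, provide this (Section 4.2). The factorization (1) is not unique, and our bounds hold for every choice of it.

**Two inference problems.** The *time profile* of an edge is the probability vector $\pi_{ij}=(P^{(t)}_{ij}/\bar P_{ij})_{t\in[T]}$. When $\varepsilon=0$ it equals $(e^{u_i(t)-v_j(t)})_t$, so estimating profiles amounts to estimating the products of the IPF scaling factors. We measure errors by

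$$\mathcal E_{\rm prof}=\sum_{ij}\bar P_{ij}\,H^2(\hat\pi_{ij},\pi_{ij}),\qquad \mathcal E_{\rm net}=\|\hat P-P\|_1 .$$

**Re-aggregated IPF.** Let $K_0$ be the uniform distribution on $G$. For $k=0,\dots,s-1$, set

$$Y_k^{(t)}=\mathrm{IPF}(K_k,p^{(t)},q^{(t)})\quad(t\in[T]),\qquad K_{k+1}=\sum_tY^{(t)}_k .$$

Each of these IPF runs converges (Appendix A). We estimate the network by the arithmetic mean of the iterates, and the profiles by their geometric mean:

$$\hat P=\frac1s\sum_{k<s}Y_k,\qquad \hat\pi^{(t)}_{ij}\propto\prod_{k<s}\big(Y^{(t)}_{k,ij}\big)^{1/s}.$$

Here $\hat\pi_{ij}$ is normalized over $t$, and is taken to be uniform if the product vanishes for all $t$.

Our bounds involve an optimization error $\eta$ and a sampling error $\nu$:

$$\eta=\frac{\log|G|}{s},\qquad \nu=\sum_tD\big(\mathrm{IPF}(K,p^{(t)},q^{(t)})\,\big\|\,P^{(t)}\big).$$

Thus $\nu$ is the error that IPF would make if it were given the true kernel. It vanishes when $N=\infty$.

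**Theorem 3.1.** *For every model (1) and every sample,*

$$\mathcal E_{\rm prof}\le 6\varepsilon+4\nu+2\eta .$$

*Moreover, if $N<\infty$ and $\lambda=N/((m+n)T)$ is the number of trips per node and hour, then with probability at least $1-\delta$,*

$$\nu\le\frac{\log(e+2e\lambda)}{\lambda}+\frac{\log(1/\delta)}{N}. \tag{2}$$

We prove Theorem 3.1 in Appendix A. The proof also gives a statement that assumes no model.

**Corollary 3.2.** *Let $X$ be any dynamic network of mass one, and let $G$ be the support of $\bar X$. Let $P^{(t)}=\mathrm{IPF}(\bar X,p^{(t)},q^{(t)})$ be the usual estimates, and put $\varepsilon=\max_G|\bar P_{ij}/\bar X_{ij}-1|$. Then re-aggregated IPF reproduces the profiles of $P$ with error $\mathcal E_{\rm prof}\le6\varepsilon+2\eta$.*

**Implications.** The ratios $\bar P_{ij}/\bar X_{ij}$ are the quantities that Chang et al. compute to check stationarity on data. The more closely this check is passed on all edges, the less the weights of the aggregate matter for the estimated profiles.

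The likelihood explains why. Per trip, the log-likelihood of the full data is $\langle\bar X,\log K\rangle+\langle X,\log\rho\rangle$, and the second term depends only on the marginals. In general the two terms are coupled by the constraint $\langle K,R\rangle=1$. Under exact stationarity this constraint becomes $|K|=1$, and the coupling disappears.

## 4 Statistical Theory of Re-aggregated IPF

Profiles do not determine the volume of each edge. If all hours are identical, for example, the marginals say almost nothing about $K$. We now show that variation in the factors reveals the volumes.

### 4.1 Sparsity-dependent Error Bounds

Write $\rho^{(t)}_{ij}=w_t\,a_i(t)\,b_j(t)$, where $w$ is a probability vector describing overall activity, such as a day–night cycle. We use a restricted eigenvalue condition in the form given by Loh and Wainwright (2012).

**Theorem 4.1.** *Suppose that $a_i(t)\ge1/\kappa$ and $b_j(t)\le\kappa$ for some $\kappa\ge1$. Suppose that the stationarity defect is at most $\varepsilon$, and that for some $\gamma\in(0,1]$,*

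$$\sum_tw_t\langle z,b(t)\rangle^2\ge\gamma\|z\|_2^2-\varepsilon\|z\|_1^2\qquad\text{for all }z\in\mathbb R^n. \tag{3}$$

*Fix an integer $d\ge1$. Let $\omega$ be the mass of $\bar P$ outside the $d$ heaviest edges of each row, and put $\psi=\kappa^2d/\gamma$. Then, for an absolute constant $C$,*

$$\mathcal E_{\rm net}\le C\big(\psi\varepsilon+\omega+\sqrt{\psi(\nu+\eta)}\big),\qquad \mathcal E_{\rm prof}\le C\big(\psi\varepsilon^2+\varepsilon\omega+\nu+\eta\big).$$

The proof is in Appendix B. The estimator does not know $d$, so one may choose the $d$ that minimizes the bound. Column degrees are unrestricted, and the roles of rows and columns can be exchanged.

### 4.2 Rates under Uncorrelated Factors

Now let $P^{(t)}_{ij}\propto K^0_{ij}\,w_t\,\alpha_i(t)\,\beta_j(t)$, with a fixed kernel $K^0$ supported in $G$, a fixed probability vector $w$, and random factors $\alpha,\beta$. Fix a constant $B\ge1$ and an amplitude $0<\sigma\le B$.

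- **(A1) Uncorrelated sides.** The pairs $(\alpha(t),\beta(t))$ are independent across hours, and $0<w_t\le B/T$. All factors lie in $[e^{-\sigma},e^{\sigma}]$. We have $\mathbb E\beta_j(t)=1$, and $\mathrm{Cov}(\alpha_i(t),\beta_j(t))=0$ for $(i,j)\in G$.
- **(A2) Sparsity and non-degeneracy.** Each row of $K^0$ has at most $d$ non-zero entries, and $\mathrm{Cov}(\beta(t))\succeq(\sigma^2/B)I$.

Assumption (A1) allows arbitrary, unknown dependence among the origins and among the destinations. The origin factors may even follow deterministic daily schedules.

**Theorem 4.2.** *Let $0<\delta<1$ and $L=\log((m+n)/\delta)$. There is a constant $C$, depending only on $B$, such that the following holds with probability at least $1-\delta$. Under (A1),*

$$\mathcal E_{\rm prof}\le C\Big(\sigma^2\sqrt{L/T}+\nu+\eta\Big). \tag{4}$$

*Under (A1) and (A2),*

$$\mathcal E_{\rm net}\le C\Big(d\sqrt{L/T}+\frac{\sqrt{d(\nu+\eta)}}{\sigma}\Big),\qquad \mathcal E_{\rm prof}\le C\Big(\frac{\sigma^2dL}{T}+\nu+\eta\Big). \tag{5}$$

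**Few hours suffice.** Assigning the profile $w$ to every edge gives an error of order at most $\sigma^2$. Bound (4) gains a factor $\sqrt{L/T}$ on this benchmark, whether the network is dense or sparse, connected or not. For bounded $d$ and fixed $\sigma$, bounds (2) and (5) give any fixed network accuracy with $O(\log(m+n))$ hours, $O(\log(m+n))$ rounds, and a large constant number of trips per node and hour.

**What the aggregate still buys.** Take $N=\infty$ and $\varepsilon\le1/2$, and let $P'$ be the usual estimate computed from the aggregate. Since IPF maximizes the likelihood (Chang et al., 2024, Theorem 3.1),

$$D(P\|P')\le D(P\|\bar P\rho)=\langle\bar P,R-1-\log R\rangle\le\varepsilon^2 .$$

By Pinsker's inequality its network error is $O(\varepsilon)$, which is $O(\sigma^2\sqrt{L/T})$ under (A1). The bound without the aggregate is larger by a factor $d/\sigma^2$. The next section shows that this loss is unavoidable.

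## 5 Optimality of the Rates

With exact marginals and $s\to\infty$, only the first terms in (4) and (5) remain. All three are optimal.

**Theorem 5.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $m=n\ge n_0$, $G=[n]\times[n]$, $N=\infty$, $B=10^5$, $0<\sigma\le1$, and*

$$3\le d\le\min\big\{\sqrt n,\ c\sqrt{T/\log n}\big\}.$$

*For every estimator of the network, there is a model satisfying (A1) and (A2) under which*

$$\mathbb P\Big(\mathcal E_{\rm net}\ge c\,d\sqrt{\log n/T}\Big)\ge\tfrac12 .$$

*For every estimator of the profiles, there is such a model under which*

$$\mathbb P\Big(\mathcal E_{\rm prof}\ge c\,\sigma^2d\log n/T\Big)\ge\tfrac12 .$$

The proof, in Appendix C, uses independent factors with a known distribution. The difficulty therefore does not come from ignorance of their law.

For $C\log n\le T\le n$ we may take $d=\lfloor c\sqrt{T/\log n}\rfloor$. The profile bound then has order $\sigma^2\sqrt{\log n/T}$, which matches (4). It follows that the linear dependence on $\varepsilon$ in Theorem 3.1 cannot be improved. The network bound is then a constant, so order $d^2\log n$ hours are necessary as well as sufficient.

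## 6 Conclusion

Stationarity was introduced to justify using the time aggregate as the kernel of IPF. We have shown that it is strong enough to stand in for the aggregate, and have determined the minimax rates of inference from exact marginals alone.

Three limitations remain. We do not claim that the dependence on $\nu$ is optimal, and our bounds do not tend to zero when the number of trips per node and hour stays bounded. Commuting can correlate origin and destination factors, which violates stationarity. Finally, we report no experiments, so the size of the errors on real data remains to be measured.

## Impact Statement

These results may reduce the need to track individuals when estimating mobility networks. They also show that withholding an origin–destination matrix need not keep it private if long series of node-level counts are published. Our guarantees concern mean flows and do not address the recovery of individual trips.

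## References

Arimoto, S. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*, 1972.

Banerjee, P. K., Rauh, J., and Montúfar, G. Computing the unique information. *ISIT*, 2018. arXiv:1709.07487.

Bernstein, G. and Sheldon, D. Consistently estimating Markov chains with noisy aggregate data. *AISTATS*, 2016.

Bertschinger, N., Rauh, J., Olbrich, E., Jost, J., and Ay, N. Quantifying unique information. *Entropy*, 2014.

Chang, S., Koehler, F., Qu, Z., Leskovec, J., and Ugander, J. Inferring dynamic networks from marginals with iterative proportional fitting. *ICML*, 2024. arXiv:2402.18697.

Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

Deming, W. E. and Stephan, F. F. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 1940.

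Duan, D., Lyu, H., and Powell, W. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461, 2026.

Goodman, L. A. Ecological regressions and behavior of individuals. *Amer. Sociol. Rev.*, 1953.

Hausman, J. A. and Taylor, W. E. Identification in linear simultaneous equations models with covariance restrictions: an instrumental variables interpretation. *Econometrica*, 1983.

Lee, T. C., Judge, G. G., and Zellner, A. *Estimating the Parameters of the Markov Probability Model from Aggregate Time Series Data*. North-Holland, 1970.

Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

Mascherpa, M., Ringh, A., Taghvaei, A., and Karlsson, J. A convex approach for Markov chain estimation from aggregate data via inverse optimal transport. arXiv:2511.16458, 2025.

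Maystre, L. and Grossglauser, M. ChoiceRank: identifying preferences from node traffic in networks. *ICML*, 2017.

Meinshausen, N. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Statist.*, 2013.

Rauh, J., Schünemann, M., and Jost, J. Properties of unique information. *Kybernetika*, 2021. arXiv:1912.12505.

Sinkhorn, R. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.

Slawski, M. and Hein, M. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Statist.*, 2013.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Vardi, Y. Network tomography: estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.*, 1996.

Yu, B. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

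# Appendix

## A Analysis of Re-aggregated IPF

### A.1 Preliminaries

We use the following facts from Csiszár (1975, Section 3). Let $A\ge0$ be a matrix, and let $\Pi$ be the set of non-negative matrices that have marginals $p,q$ and vanish wherever $A$ does. If $\Pi$ is non-empty, then:

1. IPF converges to the minimizer $Y$ of $D(\cdot\|A)$ over $\Pi$.
2. The support of $Y$ contains the support of every member of $\Pi$.
3. On the support of $Y$, we have $\log(Y_{ij}/A_{ij})=f_i+g_j$ for some real vectors $f,g$.

Rows and columns with zero marginal are set to zero.

Let $\mathcal P$ be the set of dynamic networks supported on $G$ that have the observed marginals. It contains $X$. Let $\Omega$ be the union of the supports of its members. By induction and facts 1 and 2, each $K_k$ is a probability distribution on $G$ that is positive on all pairs occurring in $\Omega$. Likewise, each $Y_k$ exists, lies in $\mathcal P$, and has support $\Omega$.

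Call a function $h$ on $\Omega$ *additive* if $h^{(t)}_{ij}=f_i(t)+g_j(t)$. For such $h$, the value $\langle Y,h\rangle$ is the same for all $Y\in\mathcal P$.

Let $Z^{(t)}=\mathrm{IPF}(K,p^{(t)},q^{(t)})$. This exists because $X$ vanishes wherever $K$ does. Then $Z\in\mathcal P$ and $\nu=\langle Z,\log(Z/P)\rangle$. Put $\hat K=s^{-1}\sum_{k<s}K_k$.

### A.2 The basic inequality

**Lemma A.1.**

$$\tfrac12\mathcal E_{\rm prof}+D(\hat P\,\|\,\hat K\rho)\le2\nu+\eta+\langle\hat K-K,R-1\rangle .$$

The second term on the left involves the *true* factors $\rho$. The estimated kernel therefore fits the marginals almost as if the factors had been observed.

The telescoping in Step 1 below is in the spirit of Arimoto (1972). The midpoint in Step 3 is a version of a standard device for Hellinger bounds (van de Geer, 2000).

*Proof.* **Step 1: the averaged factors sum to at most one.** Define $\tau=e^{-\eta}\prod_{k<s}(Y_k/K_k)^{1/s}$ on $\Omega$, and $\tau=0$ elsewhere. For a pair $(i,j)$ occurring in $\Omega$, Hölder's inequality gives

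$$\sum_t\tau^{(t)}_{ij}\le e^{-\eta}\prod_{k<s}\Big(\frac{K_{k+1,ij}}{K_{k,ij}}\Big)^{1/s}=e^{-\eta}\big(|G|\,K_{s,ij}\big)^{1/s}\le1 .$$

Since $\langle K,R\rangle=|P|=1$, it follows that

$$|K\tau|\le|K|=1-\langle K,R-1\rangle. \tag{6}$$

**Step 2: a lower bound.** The function $h_k=\log\big(Y_k/(K_k\rho)\big)$ is additive on $\Omega$ by fact 3. Since $|Y_k|=|K_k|=1$,

$$\langle Z,h_k\rangle=\langle Y_k,h_k\rangle=D(Y_k\|K_k\rho)-\langle K_k,R-1\rangle .$$

On $\Omega$, let $h=\log(\tau/\rho)=s^{-1}\sum_kh_k-\eta$. Averaging over $k$ and using the joint convexity of $D$, we obtain

$$\langle Z,h\rangle\ge D(\hat P\|\hat K\rho)-\langle\hat K,R-1\rangle-\eta. \tag{7}$$

**Step 3: an upper bound.** The array $M=K\sqrt{\tau\rho}$ equals $Pe^{h/2}$ on $\Omega$. Hence

$$0\le D(Z\|M)=\nu-\tfrac12\langle Z,h\rangle-1+|M| .$$

Also $2|M|=|K\tau|+1-H^2(K\tau,P)$. With (6), this gives

$$\langle Z,h\rangle\le2\nu-\langle K,R-1\rangle-H^2(K\tau,P). \tag{8}$$

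**Step 4: normalization.** Fix an edge with $\bar P_{ij}>0$, and let $c=\langle\sqrt{\pi_{ij}},\sqrt{\hat\pi_{ij}}\rangle\in[0,1]$. The vector $\sqrt{K_{ij}\tau_{ij}}\in\mathbb R^T$ is a multiple of the unit vector $\sqrt{\hat\pi_{ij}}$. Its squared distance from $\sqrt{\bar P_{ij}\pi_{ij}}$ is therefore at least

$$\bar P_{ij}(1-c^2)\ge\bar P_{ij}(1-c)=\tfrac12\bar P_{ij}H^2(\hat\pi_{ij},\pi_{ij}).$$

Thus $H^2(K\tau,P)\ge\frac12\mathcal E_{\rm prof}$. Combining this with (7) and (8) proves the lemma. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

Since $\mathcal E_{\rm prof}\le2$, we may assume $\varepsilon\le1/2$. Then $|K|\le2$, so $\langle\hat K-K,R-1\rangle\le3\varepsilon$. Lemma A.1 gives the first claim of the theorem.

For (2) we use the method of types. Fix a possible value of the marginals, which determines $Z$ and $\nu$. The function $\log(Z/P)$ is additive on the support of $Z$, and this support contains that of every possible sample $X$ with these marginals. Hence $\langle X,\log(Z/P)\rangle=\nu$.

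The probability of such an ordered sample under $P$ is thus $e^{-N\nu}$ times its probability under $Z$. Summing over samples shows that this value of the marginals has probability at most $e^{-N\nu}$.

With $r=(m+n)T$, the number of possible values is at most

$$\binom{N+mT}{mT}\binom{N+nT}{nT}\le\binom{2N+r}{r}\le(e+2e\lambda)^r .$$

A union bound gives (2).

For the corollary, take $K=\bar X$, and $\rho=P/\bar X$ on $G$. The proof of Lemma A.1 needs only that $\rho\ge0$ and that $\log\rho$ is additive on $\Omega$, which follows from facts 2 and 3. Here $Z=P$, so $\nu=0$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 4.1

Both errors are at most 2 and $\psi\ge1$, so we may assume $\varepsilon\le1/2$. Put

$$\Delta=\hat K-K,\qquad x=\|\Delta\|_1,\qquad \xi=2\nu+\eta+\varepsilon x .$$

By Lemma A.1, $\mathcal E_{\rm prof}\le2\xi$ and $H^2(\hat P,\hat K\rho)\le\xi$. Also $H^2(Z,P)\le\nu$.

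The networks $\hat P$ and $Z$ have the same hourly row sums, and taking row sums does not increase $H$. Write $K_i,\hat K_i,\Delta_i$ for the $i$-th rows. The triangle inequality gives

$$\sum_{i,t}w_ta_i(t)\Big(\sqrt{\langle\hat K_i,b(t)\rangle}-\sqrt{\langle K_i,b(t)\rangle}\Big)^2\le2\xi+2\nu\le3\xi .$$

Let $r_i=|K_i|+|\hat K_i|$, and omit rows with $r_i=0$. Using $(\sqrt y-\sqrt z)^2\ge(y-z)^2/(2y+2z)$ and the bounds on $a$ and $b$, we get

$$\sum_i\frac1{r_i}\sum_tw_t\langle\Delta_i,b(t)\rangle^2\le6\kappa^2\xi .$$

Now apply (3), together with $\|\Delta_i\|_1\le r_i$:

$$\gamma\sum_i\frac{\|\Delta_i\|_2^2}{r_i}\le6\kappa^2\xi+\varepsilon x\le7\kappa^2\xi .$$

Let $E$ consist of the $d$ heaviest edges in each row of $\bar P$. Since $\sum_ir_i\le3$, the Cauchy–Schwarz inequality gives

$$\sum_{(i,j)\in E}|\Delta_{ij}|\le\sqrt d\sum_i\|\Delta_i\|_2\le\sqrt{21\psi\xi}.$$

Outside $E$, the negative part of $\Delta$ is at most $K\le2\bar P$. Moreover, $\sum_{ij}\Delta_{ij}=\langle K,R-1\rangle\le2\varepsilon$. Therefore

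$$x=\sum_{ij}\Delta_{ij}+2\sum_{ij}(\Delta_{ij})_-\le2\varepsilon+4\omega+10\sqrt{\psi(2\nu+\eta)}+10\sqrt{\psi\varepsilon x}.$$

The last term is at most $x/2+50\psi\varepsilon$, so

$$x\le104\,\psi\varepsilon+8\omega+20\sqrt{\psi(2\nu+\eta)}. \tag{9}$$

For non-negative arrays, $\|Y-Y'\|_1^2\le2(|Y|+|Y'|)H^2(Y,Y')$. Since $R\le3/2$ on $G$,

$$\mathcal E_{\rm net}\le\|\hat P-\hat K\rho\|_1+\|\Delta\rho\|_1\le\sqrt{5\xi}+\tfrac32x .$$

The network bound follows from (9) and $\sqrt\xi\le\sqrt{2\nu+\eta}+\varepsilon+x$. The profile bound follows from $\mathcal E_{\rm prof}\le2\xi$, (9), and $2\varepsilon\sqrt{\psi(2\nu+\eta)}\le\psi\varepsilon^2+2\nu+\eta$. ∎

### B.2 Proof of Theorem 4.2

In this proof, constants depend only on $B$, and a bar denotes the $w$-weighted average over hours. All factors are within $C\sigma$ of one, and $\sum_tw_t^2\le B/T$. Let $\Sigma=\sum_tw_t\,\mathrm{Cov}(\beta(t))$.

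By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\delta$, for all $j,j'$ and all $(i,j)\in G$:

$$|\bar\beta_j-1|\le C\sigma\sqrt{L/T},\qquad \Big|\overline{(\alpha_i-1)(\beta_j-1)}\Big|\le C\sigma^2\sqrt{L/T},$$

$$\Big|\overline{(\beta_j-1)(\beta_{j'}-1)}-\Sigma_{jj'}\Big|\le C\sigma^2\sqrt{L/T}.$$

Set $a_i=\alpha_i/\bar\alpha_i$ and $b_j=\beta_j/\bar\beta_j$, absorbing the averages and the normalizing constant into $K$. Then

$$R_{ij}-1=\frac{\overline{(\alpha_i-1)(\beta_j-1)}-(\bar\alpha_i-1)(\bar\beta_j-1)}{\bar\alpha_i\bar\beta_j}.$$

So the defect is at most $C\sigma^2\sqrt{L/T}$, and Theorem 3.1 gives (4).

Now assume (A2). For $z\in\mathbb R^n$, put $z'_j=z_j/\bar\beta_j$. The left side of (3) is at least the $w$-weighted variance of $\langle z',\beta(t)\rangle$ over hours. By the bounds above, this variance is at least

$$z'^\top\Sigma z'-C\sigma^2\sqrt{L/T}\,\|z'\|_1^2 .$$

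Hence Theorem 4.1 applies with $\gamma=c\sigma^2$, $\varepsilon=C\sigma^2\sqrt{L/T}$, $\kappa=e^{2B}$ and $\omega=0$. This gives (5). ∎

## C Proof of Theorem 5.1

We use Fano's method (Yu, 1997). The factors are bounded, so different kernels give laws of the marginals with different supports, and their pairwise KL divergences can be infinite. We compare each law with a slightly smoothed product measure instead. All constants in this appendix are absolute.

### C.1 A family of networks

Put $d'=d-2$, $r=\lfloor(n-1)/(d'+1)\rfloor$ and $n'=(d'+1)r$. Then $d'\ge d/3$, $r\ge\sqrt n$ and $n/2\le n'<n$.

Divide an $n'\times n'$ matrix into blocks of size $r\times r$. Leave the diagonal blocks zero, place a permutation matrix in every other block, and divide by $d'$. The result $Q$ is doubly stochastic, has zero diagonal, and has $n'd'$ non-zero entries.

A uniformly random matrix of this kind is non-zero on a prescribed set of $\ell$ cells with probability at most $(e/r)^\ell$. This holds because $r(r-1)\cdots(r-k+1)\ge(r/e)^k$ for $k\le r$. The probability that it shares at least half of its support with a given matrix of the same kind is therefore at most $2^{n'd'}(e/r)^{n'd'/2}$.

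Greedy selection now gives a family $\mathcal Q$ such that, for large $n$ and all distinct $Q,Q'\in\mathcal Q$,

$$\log|\mathcal Q|\ge c_0\,nd\log n,\qquad \|Q-Q'\|_1\ge n',\qquad \|Q-Q'\|_F^2\ge n'/d'. \tag{10}$$

Let $\theta=c_1d\sqrt{\log n/T}$, with $c_1$ chosen below. We may assume $\theta\le1/100$. Use rows $1,\dots,n'$ and columns $0,1,\dots,n'$, leaving the other nodes isolated. Define

$$K^Q_{i0}=1,\qquad K^Q_{ij}=\mathbf 1\{i=j\}+\theta Q_{ij}\quad(j\ge1).$$

Take $w_t=1/T$, $\mu=\sigma/100$, and

$$\alpha_i(t)=1+\mu x_i(t),\qquad \beta_j(t)=1+\mu y_j(t).$$

All $x_i(t)$ and $y_j(t)$ are independent, with density $f(x)=\frac{15}{16}(1-x^2)_+^2$. This density has mean zero and variance $1/7$, so (A1) and (A2) hold with $K^0=K^Q$ and $B=10^5$.

Let $Q$ be uniform on $\mathcal Q$. We give the estimator $y_0(t)$ and the unnormalized marginals

$$\tilde p_i=\alpha_i\big(\beta_0+\beta_i+\theta(Q\beta)_i\big),\qquad \tilde q_i=\beta_i\big(\alpha_i+\theta(Q^\top\alpha)_i\big)\qquad(1\le i\le n')$$

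for every hour. In this appendix, $Q\beta$ and similar expressions are matrix–vector products over the indices $1,\dots,n'$. These data determine the original observations, because the sum of column $0$ is $\sum_i\tilde p_i-\sum_i\tilde q_i$.

### C.2 The information in the marginals

**Lemma C.1.** *Let $\chi=\theta^2/d'$. The mutual information between $Q$ and the data is at most $CTn'\chi$.*

*Proof.* Fix one hour, and condition on $Q$ and $y_0$. Put

$$O_i=\mu^{-1}(\tilde p_i-2-\theta,\ \tilde q_i-1-\theta),\qquad \zeta_i=\theta\big((Qy)_i,(Q^\top x)_i\big).$$

Then $O_i=\Psi_{\zeta_i}(x_i,y_i)$, where for $\zeta=(\zeta',\zeta'')$ we define

$$\Psi_\zeta(x,y)=\big((2+\theta)x+(1+\mu x)(y_0+y+\zeta'),\ \ (1+\theta)y+(1+\mu y)(x+\zeta'')\big).$$

Since $Q$ has zero diagonal, $\zeta_i$ is independent of $(x_i,y_i)$. Each coordinate of $\zeta_i$ is $\theta$ times an average of $d'$ independent centered variables in $[-1,1]$. Hence

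$$\mathbb E\|\zeta_i\|_2^2\le2\chi,\qquad \mathbb E\|\zeta_i\|_2^4\le12\chi^2. \tag{11}$$

**One pair of nodes.** For $(x,y)\in[-2,2]^2$ and $\zeta\in[-1,1]^2$, the Jacobian $\nabla\Psi_\zeta$ is within $0.07$ in operator norm of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The least eigenvalue of this matrix exceeds $0.38$. So $\Psi_\zeta$ is strongly monotone on $[-2,2]^2$, hence injective, and its inverse is 4-Lipschitz.

Let $f_\zeta$ be the density of $\Psi_\zeta(x_i,y_i)$ for fixed $\zeta$. It is supported in $U=[-10,10]^2$. At the point $o=\Psi_\zeta(x,y)$,

$$\sqrt{f_\zeta(o)}=\tfrac{15}{16}(1-x^2)_+(1-y^2)_+\,\big(\det\nabla\Psi_\zeta(x,y)\big)^{-1/2}.$$

By the implicit function theorem, this is locally Lipschitz in $\zeta$, with an absolute constant, while $o\in\Psi_\zeta((-2,2)^2)$. It vanishes when $o\notin\Psi_\zeta([-1,1]^2)$. Therefore $|\sqrt{f_\zeta}-\sqrt{f_0}|\le C\|\zeta\|_2$ everywhere.

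Let $g=f_0+\chi$ on $U$. Then $|f_\zeta-g|\le C\|\zeta\|_2\sqrt{f_0}+C\|\zeta\|_2^2+\chi$. Using $\log z\le z-1$ and $\int_U g\ge1$, we obtain

$$\int_U f_\zeta\log\frac{f_\zeta}{g}\le\int_U\frac{(f_\zeta-g)^2}{g}\le C\Big(\|\zeta\|_2^2+\frac{\|\zeta\|_2^4}{\chi}+\chi\Big).$$

The function $\tilde g=g/(1+400\chi)$ is a probability density that does not depend on $Q$. By (11) and the independence of $\zeta_i$ from $(x_i,y_i)$,

$$\mathbb E\log\frac{f_{\zeta_i}(O_i)}{\tilde g(O_i)}\le C\chi. \tag{12}$$

**All nodes.** Write the Jacobian of the full map $(x_i,y_i)_i\mapsto(O_i)_i$ as $J=J_0+J_1$. The matrix $J_0$ is block diagonal, with blocks $\nabla\Psi_{\zeta_i}(x_i,y_i)$. The matrix $J_1$ has zero diagonal blocks, and its non-zero entries are $\theta\alpha_iQ_{ij}$ and $\theta\beta_iQ_{ji}$. Thus

$$\|J_0^{-1}\|_{\rm op}\le4,\qquad \|J_1\|_{\rm op}\le0.02,\qquad \|J_1\|_F^2\le3n'\chi .$$

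The symmetric part of $J$ is positive definite on the cube $[-1,1]^{2n'}$, so the full map is injective. By the change of variables formula, the density of $O=(O_i)_i$ at the realized point is

$$\frac{\prod_if(x_i)f(y_i)}{\det J}=\frac{\prod_if_{\zeta_i}(O_i)}{\det(I+F)},\qquad F=J_0^{-1}J_1 .$$

The matrix $F$ has trace zero, and its eigenvalues $\lambda_k$ have modulus at most $1/2$. Using Schur's inequality $\sum_k|\lambda_k|^2\le\|F\|_F^2$, we get

$$\log\det(I+F)\ge\sum_k\big(\mathrm{Re}\,\lambda_k-|\lambda_k|^2\big)\ge-48\,n'\chi .$$

Together with (12), this shows that the law of $O$ given $(Q,y_0)$ has KL divergence at most $Cn'\chi$ from $\tilde g^{\otimes n'}$.

The hours are independent given $Q$, and the variables $y_0(t)$ are independent of $Q$. Mutual information is at most the average divergence from any reference law that does not depend on $Q$. Summing over hours proves the lemma. ∎

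We have $Tn'\chi\le3c_1^2\,nd\log n$. By (10) and Fano's inequality, we can fix $c_1$ so small that, for large $n$,

$$\mathbb P(\hat Q\ne Q)\ge\tfrac34\qquad\text{for every estimator }\hat Q. \tag{13}$$

It remains to show that an accurate estimate of the network, or of the profiles, would identify $Q$. Put $M_{ij}=T^{-1}\sum_t\alpha_i(t)\beta_j(t)$. Then $|M_{ij}-1|\le0.03$ and $\mathbb E(M_{ij}-1)^2\le C\mu^2/T$.

### C.3 The network bound

By (10), the matrices $K^Q/|K^Q|$ are at pairwise $\ell_1$ distance at least $\theta/3$. Since $\bar P_{ij}\propto K^Q_{ij}M_{ij}$,

$$\mathbb E\,\Big\|\bar P-\frac{K^Q}{|K^Q|}\Big\|_1\le2\max_{ij}\mathbb E|M_{ij}-1|\le\frac{C}{\sqrt T}.$$

Because $\theta\sqrt T\ge c_1\sqrt{\log n}$, this distance is below $\theta/12$ with probability at least $3/4$ when $n$ is large.

Let $\hat Q$ index the matrix $K^{Q'}/|K^{Q'}|$ nearest to the aggregate of the network estimate. On the event just described, $\mathcal E_{\rm net}<\theta/12$ implies $\hat Q=Q$. By (13), $\mathbb P(\mathcal E_{\rm net}\ge\theta/12)\ge1/2$. This holds on average over $Q$, and hence for some $Q$.

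### C.4 The profile bound

We first turn estimated profiles into estimated factors. Each of the edges $(i,0)$ and $(i,i)$ has $\bar P_{ij}\ge1/(3n')$, and

$$T\pi^{(t)}_{ij}=\alpha_i(t)\beta_j(t)/M_{ij}\in[0.9,1.1].$$

Let $\hat g_{ij}(t)$ be $T\hat\pi^{(t)}_{ij}$ clipped to $[1/2,2]$. Then

$$|\hat g_{ij}(t)-\alpha_i(t)\beta_j(t)|\le3\sqrt T\,\Big|\sqrt{\hat\pi^{(t)}_{ij}}-\sqrt{\pi^{(t)}_{ij}}\Big|+2|M_{ij}-1| .$$

Set $\hat\alpha_i=\hat g_{i0}/\beta_0$ and $\hat\beta_i=\hat g_{ii}/\hat\alpha_i$. All these quantities are bounded above and away from zero, so

$$\sum_{i,t}\Big[(\hat\alpha_i(t)-\alpha_i(t))^2+(\hat\beta_i(t)-\beta_i(t))^2\Big]\le Cn'T\,(\mathcal E_{\rm prof}+V), \tag{14}$$

where

$$V=\frac1{n'}\sum_i\big[(M_{i0}-1)^2+(M_{ii}-1)^2\big].$$

Next we estimate $Q$. Let $\hat Q$ minimize, over $Q'\in\mathcal Q$, the Frobenius norm of the $n'\times T$ array

$$W_{Q'}(i,t)=\frac{\tilde p_i(t)}{\hat\alpha_i(t)}-\beta_0(t)-\hat\beta_i(t)-\theta\big(Q'\hat\beta(t)\big)_i .$$

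With the true factors in place of the estimates, its $t$-th column would be $\theta\mu(Q-Q')y(t)$. By (14) and $\|Q'\|_{\rm op}\le1$, using the estimates changes the array by at most $C\sqrt{n'T(\mathcal E_{\rm prof}+V)}$ in Frobenius norm, for every $Q'$. Since $\|W_{\hat Q}\|_F\le\|W_Q\|_F$,

$$\theta^2\mu^2\sum_t\|(Q-\hat Q)y(t)\|_2^2\le Cn'T\,(\mathcal E_{\rm prof}+V). \tag{15}$$

By Hoeffding's inequality, with probability at least $7/8$ the matrix $T^{-1}\sum_ty(t)y(t)^\top$ is entrywise within $C\sqrt{\log n/T}$ of $I/7$. This is at most $1/(56d')$ if the constant $c$ in the theorem is small enough. The rows of $Q-Q'$ have $\ell_1$ norm at most 2. On this event, (10) gives, for all $Q'\ne Q$,

$$\frac1T\sum_t\|(Q-Q')y(t)\|_2^2\ge\frac{n'}{7d'}-\frac{4n'}{56d'}=\frac{n'}{14d'}.$$

By Markov's inequality, $V\le C\mu^2/T$ with probability at least $7/8$. By (13), these two events and $\hat Q\ne Q$ hold together with probability at least $1/2$. In that case (15) yields

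$$\mathcal E_{\rm prof}\ge c_2\,\frac{\mu^2\theta^2}{d'}-\frac{C\mu^2}{T}\ge c\,\frac{\sigma^2d\log n}{T}$$

for $n\ge n_0$. As before, this holds with probability at least $1/2$ for some $Q\in\mathcal Q$. ∎
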